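# Stability by Rearrangement: Deterministic Stable Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on statistical learning in Sridharan's thesis states that a problem is learnable exactly when it has a deterministic, stable, asymptotic empirical risk minimizer (AERM). The equivalence loses in the rate: a learner with rate $n^{-1/2}$ yields a stable AERM that certifies only $n^{-1/8}$. We remove this loss. From any deterministic learner with rate $\epsilon(n)$ we build a deterministic rule whose AERM rate, and whose expected absolute change in loss when a point is deleted or replaced, are $O(\epsilon(n/80)+\log n/n)$. Redrawing $k$ random points changes its loss function by $O(\sqrt k\,\epsilon(n/80)+(k+\log n)/n)$ in $L_1$, for all $k$ at once. The rule returns a single hypothesis, and needs no averaging, convexity or uniform convergence. It is stabilized by reordering the sample according to an optimal assignment.

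## 1 Introduction

In Vapnik's general setting, a learner sees an i.i.d. sample from an unknown distribution and must return a hypothesis of nearly minimal risk. Uniform convergence is not necessary for this. Sridharan [1, Theorem 5], in joint work with Shalev-Shwartz, Shamir and Srebro [2], showed that stability takes its place. If a deterministic rule learns at rate $\epsilon(n)$ and the loss is bounded by $B$, then there is a deterministic, uniform-RO stable AERM with

$$\epsilon_{\rm erm}(n)=3\epsilon(n^{1/4})+O(B/\sqrt n),\qquad \epsilon_{\rm stable}(n)=O(B/\sqrt n). \tag{1}$$

Conversely, such a rule learns at rate $\epsilon_{\rm erm}+\epsilon_{\rm stable}$.

Stability therefore decides whether a problem can be learned. We show that it also decides how fast:

$$\boxed{\text{Deterministic learner at rate }\epsilon}\iff\boxed{\text{Deterministic stable AERM at rate }\epsilon}$$

This holds up to constant factors in the rate and the sample size, and an additive $B\log n/n$.

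### 1.1 Main Contributions

1. We prove the equivalence above, with stability measured by the expected *absolute* change in the loss of the returned hypothesis.
2. The thesis asks whether its theorem holds for a leave-one-out notion stronger than on-average-LOO stability [1, Section 3.4]. We show that it holds for LOO stability, still with deterministic rules.
3. The same rule is stable against redrawing many points. At rate $n^{-1/2}$, redrawing a $\delta$ fraction of the sample moves its loss function by $O(\sqrt\delta)$. This is the noise stability of majority vote [15], now available in every problem with that rate.
4. Stabilization works for each distribution separately, and only reorders and discards sample points.

Section 2 fixes notation and Section 3 discusses stability and earlier work. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Preliminary Setup and Notations

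A problem consists of a hypothesis class $\mathcal H$, an instance space $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,B]$. For a distribution $\mathcal D$ and a sample $S=(z_1,\dots,z_n)$, write

$$L(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad L^*=\inf_{h\in\mathcal H}L(h),\qquad L_S(h)=\frac1n\sum_i\ell(h,z_i),$$

$$d(h,h')=\mathbb E_{z\sim\mathcal D}\,|\ell(h,z)-\ell(h',z)|.$$

A *rule* is a deterministic map from finite samples to $\mathcal H$. In particular, rules are proper, as in [2].

We take $\mathcal Z$ to be standard Borel and fix a measurable total order on it. Losses of rules and infima of empirical risks are assumed measurable. Each choice in our constructions is among finitely many options, and remaining ties are broken lexicographically.

A rule $A$ is *universally consistent* with rate $\epsilon(n)$ if $\mathbb E L(A(S))-L^*\le\epsilon(n)$ for all $\mathcal D$, where $S\sim\mathcal D^n$. We take $\epsilon$ to be non-increasing. The rule is an *AERM* with rate $\epsilon_{\rm erm}(n)$ under $\mathcal D$ if

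$$\mathbb E\big[L_S(A(S))-\inf_hL_S(h)\big]\le\epsilon_{\rm erm}(n).$$

The word *universally* always means "under every $\mathcal D$".

**Definition 1.** The *defect* of $A$ under $\mathcal D$ at sample size $n$ is

$$\eta_A(n)=\max\Big\{\mathbb E L(A(S))-L^*,\ \ \mathbb E L_S(A(S))-L^*,\ \ L^*-\mathbb E\inf_hL_S(h)\Big\}.$$

We often use the following fact. For any exchangeable sequence, $\mathbb E\inf_hL_S(h)$ is non-decreasing in the size of $S$. This is because $L_S$ is the average of the empirical risks on the subsamples of a given smaller size.

## 3 Stability of Learning Rules

Let $S^{\setminus i}$ be $S$ with $z_i$ deleted. For $K\subseteq[n]$, let $S^{K}$ be $S$ with the points in positions $K$ redrawn independently from $\mathcal D$.

**Definition 2.** A rule $A$ is **absolutely stable** with rate $\epsilon_{\rm stable}(n)$ under $\mathcal D$ if

$$\frac1n\sum_{i=1}^n\mathbb E\Big[\big|\ell(A(S),z_i)-\ell(A(S^{\setminus i}),z_i)\big|+d\big(A(S),A(S^{\setminus i})\big)\Big]\le\epsilon_{\rm stable}(n).$$

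The first term alone defines LOO stability in [1]. The two terms are the pointwise hypothesis stability and the hypothesis stability of Bousquet and Elisseeff [3], averaged over $i$. Together they also control replacement.

**Claim 1.** *If $A$ is an absolutely stable AERM under $\mathcal D$, then*

$$\frac1n\sum_i\mathbb E\big|\ell(A(S),z_i)-\ell(A(S^{\{i\}}),z_i)\big|\le\epsilon_{\rm stable}(n),\qquad \eta_A(n)\le\epsilon_{\rm erm}(n)+\epsilon_{\rm stable}(n).$$

*Proof.* Compare both hypotheses with $A(S^{\setminus i})$. The pair $(S^{\setminus i},S^{\{i\}})$ is independent of $z_i$ and has the law of $(S^{\setminus i},S)$. This gives the first bound. It follows that

$$\mathbb E L(A(S))\le\mathbb E L_S(A(S))+\epsilon_{\rm stable}\le\mathbb E\inf_hL_S(h)+\epsilon_{\rm erm}+\epsilon_{\rm stable}.$$

Since $\mathbb E\inf_hL_S(h)\le L^*\le\mathbb E L(A(S))$, all three terms of the defect are bounded as claimed. ∎

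The notion used in (1) is a worst-case one. A rule is *uniform-RO stable* with rate $\gamma$ if, for every sample, all replacements $z_1',\dots,z_n'$ and every test point, replacing $z_i$ by $z_i'$ changes the test loss by at most $\gamma$ in absolute value, on average over $i$. That notion cannot preserve rates, which is why we use Definition 2.

**Example 1.** There is a problem learnable at rate $1/(n+1)$ on which every uniform-RO stable universal AERM has $\epsilon_{\rm erm}(n)+\gamma\ge1/(2\sqrt n)$.

*Proof.* Let $\mathcal H=\mathcal Z=\{0,1,2,\dots\}$ and $\ell(h,z)=\mathbf 1\{h<z\}$. The sample maximum has expected risk at most $1/(n+1)$.

Given $A$, pick $z>A(0,\dots,0)$. Let $\mathcal D$ put mass $t$ on $z$ and $1-t$ on $0$, and set $f(t)=\mathbb E\,\ell(A(S),z)$. Then $f(0)=1$, and differentiating the product measure gives $|f'|\le n\gamma$. At $t=\min\{1,1/(2n\gamma)\}$ the excess risk $tf(t)$ is therefore at least $\min\{1/2,1/(4n\gamma)\}$. It is at most $\epsilon_{\rm erm}+\gamma$ by the converse to (1), and the bound follows. ∎

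### 3.1 Comparison with Existing Literature

For exact empirical risk minimizers, consistency and LOO stability are equivalent [4], [1, Theorem 4]. The reason is that adding a point can only lower the loss at that point. However, there are learnable problems on which exact minimization fails, and a consistent AERM need not be LOO stable [1, Section 3.3 and Example 3].

Randomization improves (1). Running the learner on $m$ points drawn with replacement from the sample certifies the rate $\epsilon(m)+Bm/n$, which is $n^{-1/3}$ at best when $\epsilon(m)=m^{-1/2}$. The same trade-off appears in the reduction between PAC and transductive learning of Asilis et al. [5], discussed in [6]. Soloff, Barber and Willett [7] show that bagging makes any bounded predictor $O(n^{-1/2})$-stable at a fixed test point. See Barber and Samworth [8] for more general ensembles.

Bagging, like the convention for randomized rules in [1], averages over hypotheses *before* two runs are compared. This can hide instability. The parity of a random subset of fair bits has an almost constant average. Yet once the subset is fixed, redrawing any of its members flips the output with probability $1/2$. Moreover, an average of hypotheses need not lie in $\mathcal H$. Our results concern the one hypothesis that is returned.

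Our construction borrows several ideas:

- Making a map monotone without changing its output law is the principle behind Brenier's polar factorization [9] and the matching reductions of Bayesian mechanism design [10, 11].
- Choosing a random size at which a bounded monotone quantity barely changes is familiar from correlation rounding [12].
- We extract fair bits from data by von Neumann's method [13].
- Section 5.3 refines the resampling argument of the Main Converse Lemma in [1], using exponential weights [14] and Poisson resampling (see [7]).

## 4 Characterizing Learning Rates: Main Results

Throughout, $C$ denotes an absolute constant.

**Theorem 2.** *Suppose that some rule is universally consistent with rate $\epsilon(n)$. Then there is a deterministic rule $A'$ with the following properties for every $\mathcal D$ and $n\ge1$.*

1. *It is an absolutely stable AERM with*
$$\epsilon_{\rm erm}(n),\ \epsilon_{\rm stable}(n)\ \le\ C\Big(\epsilon(\lceil n/80\rceil)+\frac{B\log(2n)}n\Big).$$
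2. *For every $1\le k\le n$ and a uniformly random $k$-subset $K$ of $[n]$,*
$$\mathbb E\,d\big(A'(S),A'(S^K)\big)\le C\Big(\sqrt k\;\epsilon(\lceil n/80\rceil)+\frac{B(k+\log n)}n\Big).$$

*Conversely, a rule that is universally an absolutely stable AERM is universally consistent with rate $\epsilon_{\rm erm}(n)+\epsilon_{\rm stable}(n)$.*

Thus, for $0<\alpha<1$, a problem is learnable at rate $O(n^{-\alpha})$ if and only if it has an absolutely stable AERM with both rates $O(n^{-\alpha})$. Part 1 also answers the LOO question of [1]. The stronger uniform-LOO stability is unattainable for deterministic rules [1, Example 1].

The heart of the proof is the next theorem, which makes no learnability assumption.

**Theorem 3 (Stabilization).** *For every rule $A^\circ$ there is a rule $A'$ with the following properties. Let $n\ge10$, and let $r$ be the power of two with $5r\le n<10r$. For any $\mathcal D$, put $\eta=\max\{\eta_{A^\circ}(r),\eta_{A^\circ}(r/2)\}$.*

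1. *$A'(S)$ is $A^\circ$ applied to a reordered subsample of size $r$ or $r/2$. Given its size, this subsample is exactly i.i.d. from $\mathcal D$.*
2. *Under $\mathcal D$, $A'$ is an absolutely stable AERM with both rates at most $C(\eta+B\log n/n)$.*
3. *For a uniformly random $k$-subset $K$, with $1\le k\le n$,*
$$\mathbb E\,d(A'(S),A'(S^K))\le C\big(\sqrt k\,\eta+B(k+\log n)/n\big).$$

By Claim 1, a small defect is necessary for a stable AERM. Theorem 3 shows that after reordering it is also sufficient, one distribution at a time. By Part 1, distributional guarantees of $A^\circ$, such as tail bounds on its risk, pass to $A'$.

It remains to supply a rule with small defect.

**Lemma 4 (learnable ⇒ small defect).** *If some rule is universally consistent with rate $\epsilon$, there is a rule $A^\circ$ with $\eta_{A^\circ}(4m)\le150\,\epsilon(m)+210B/m$ for all $m\ge1$ and all $\mathcal D$.*

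This lemma also improves (1) for the original notion of stability.

**Corollary 5.** *Under the same assumption, there is a deterministic, uniform-RO stable, universal AERM whose rates for $n\ge16$ are $\gamma=B/\sqrt n$ and $\epsilon_{\rm erm}(n)\le C\big(\epsilon(\lfloor\sqrt n/4\rfloor)+B/\sqrt n\big)$.*

## 5 Detailed Results and Proofs

### 5.1 Optimal Rearrangements

Fix a rule $A^\circ$, a size $r\ge1$, a distribution $\mathcal D$ and a number $\eta\ge\eta_{A^\circ}(r)$. In this subsection $A^\circ$ reads only the first $r$ entries of its argument, and $X_1,X_2,\dots$ are i.i.d. from $\mathcal D$.

The *orbit* of $x\in\mathcal Z^M$ is the finite set of its reorderings. Given its orbit, $X=(X_1,\dots,X_M)$ is uniform on it.

**Definition 3.** A *rearrangement of order* $M\ge r$ is a map $T=A^\circ\circ\sigma$ on $\mathcal Z^M$, where $\sigma$ is measurable and maps each orbit bijectively onto itself. For $J\subseteq[M]$, put

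$${\rm cost}_J(T)=\mathbb E\sum_{l\in J}\ell(T(X),X_l).$$

Two properties are immediate.

- $\sigma(X)\sim\mathcal D^M$. Hence every rearrangement has the same expected excess risk $a_0\in[0,\eta]$.
- A rearrangement of order $N$, applied to any $N$ distinct coordinates of $x\in\mathcal Z^M$, is a rearrangement of order $M$.

Define $T_M=A^\circ\circ\pi$ by choosing, on each orbit $O$, a bijection $\pi$ that minimizes

$$\sum_{x\in O}\ \sum_{l=1}^r\ell\big(A^\circ(\pi(x)),x_l\big). \tag{2}$$

If $M>r$, choose among the minimizers one with the least total loss at position $r+1$. Permuting the positions after $r$ preserves optimality in (2). So position $r+1$ has the least expected loss among those positions. The map $T_M$ does not depend on $\mathcal D$.

Let $c_M={\rm cost}_{[r]}(T_M)$. This is the least such cost among rearrangements of order $M$, so it is non-increasing in $M$. Taking $\sigma$ to be the identity gives $c_M\le r(L^*+\eta)$. The third term of the defect gives $c_M\ge r(L^*-\eta)$. The sequence therefore drops by at most $2r\eta$ in total, and for all integers $t\ge1$,

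$$\frac1r\sum_{N=2r}^{3r-1}(c_N-c_{N+t})\le2t\eta. \tag{3}$$

The key fact is that nearly optimal rearrangements have nearly equal losses.

**Lemma 6 (Key Technical Lemma).** *Let $T,T'$ be rearrangements of order $M$. Let $J,F\subseteq[M]$ be disjoint, with $|J|=r$. Then*

$$\mathbb E\Big|\sum_{l\in F}\big(\ell(T(X),X_l)-\ell(T'(X),X_l)\big)\Big|\le e(T)+e(T'),$$

*where $e(T)=2({\rm cost}_J(T)-c_M)+{\rm cost}_F(T)-|F|(L^*-\eta)$.*

*Proof.* Fix an orbit $O$ and write $\mathbb E_O$ for the average over $x\in O$. Let $c(O)$ be the minimum of (2) divided by $|O|$, and let

$$\lambda(O)=\mathbb E_O\inf_h\frac1r\sum_{l\le r}\ell(h,x_l).$$

By linear programming duality for the assignment problem, there is $R:O\to\mathbb R$ such that, for every $x$, the point $\pi(x)$ minimizes $R(y)+\sum_{l\le r}\ell(A^\circ(y),x_l)$ over $y\in O$. For every $I\subseteq[M]$ define

$$u_I(x)=\min_{y\in O}\Big[R(y)+\sum_{l\in I}\ell(A^\circ(y),x_l)\Big].$$

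By symmetry, $\mathbb E_Ou_I$ depends only on $|I|$. Call it $U_{|I|}$. Since $\pi$ is a bijection,

$$U_r=\mathbb E_OR+c(O).$$

If $y$ attains $u_I(x)$ and $l\in I$, then $u_I(x)-u_{I\setminus\{l\}}(x)\ge\ell(A^\circ(y),x_l)$. Average this over $l\in I$ and $x\in O$, and use the monotonicity fact of Section 2. This gives

$$U_{t+1}-U_t\ge\lambda(O)\qquad(r\le t<M).$$

For $T=A^\circ\circ\sigma$, define the nonnegative slack

$$g_I(x)=R(\sigma(x))+\sum_{l\in I}\ell(T(x),x_l)-u_I(x).$$

Since $\sigma$ is a bijection, $R$ cancels on averaging:

$$\mathbb E_Og_J=\mathbb E_O\sum_{l\in J}\ell(T(x),x_l)-c(O),$$

$$\mathbb E_Og_{J\cup F}\le\mathbb E_Og_J+\mathbb E_O\sum_{l\in F}\ell(T(x),x_l)-|F|\lambda(O).$$

Moreover,

$$\Big|\sum_{l\in F}\ell(T(x),x_l)-(u_{J\cup F}-u_J)(x)\Big|=|g_{J\cup F}(x)-g_J(x)|\le g_{J\cup F}(x)+g_J(x).$$

The function $u_{J\cup F}-u_J$ is the same for $T$ and $T'$. The triangle inequality therefore gives a bound on each orbit in which $R$ no longer appears. Integrate it over orbits, using $\mathbb E\,c(O)=c_M$ and $\mathbb E\,\lambda(O)\ge L^*-\eta$. ∎

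**Lemma 7 (near optimality ⇒ closeness).** *For rearrangements $T,T'$ of order $M$, any $r$-set $J\subseteq[M]$ and any integer $s\ge1$,*

$$\mathbb E\,d(T(X),T'(X))\le\frac8{\sqrt s}\big({\rm cost}_J(T)+{\rm cost}_J(T')-2c_{M+s}+2s\eta\big).$$

*Proof.* Append $s$ unused coordinates and take them as $F$ in Lemma 6. Both maps have ${\rm cost}_F=s(L^*+a_0)$. So the right side of Lemma 6 is at most twice the expression in parentheses above.

Given the first $M$ coordinates, the loss differences $\Delta_1,\dots,\Delta_s$ on $F$ are i.i.d. Let $\Delta_l'$ be independent copies. Khintchine's inequality states that $\mathbb E|\sum\pm t_l|\ge(\sum t_l^2/2)^{1/2}$ for independent fair signs [16]. With symmetrization and Cauchy–Schwarz, it gives, conditionally,

$$\mathbb E\Big|\sum_l\Delta_l\Big|\ge\frac12\,\mathbb E\Big|\sum_l(\Delta_l-\Delta_l')\Big|\ge\sqrt{s/8}\;\mathbb E|\Delta_1-\mathbb E\Delta_1|.$$

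Also $\mathbb E|\sum_l\Delta_l|\ge s|\mathbb E\Delta_1|$. Hence $\mathbb E|\Delta_1|\le4s^{-1/2}\,\mathbb E|\sum_l\Delta_l|$. ∎

We now apply these lemmas to three perturbations. When given a longer sequence, $T_N$ reads its first $N$ entries.

**Lemma 8 (Stability at a typical order).** *Let $X\sim\mathcal D^n$ with $n\ge3r$, and let $N$ range over $\{2r,\dots,3r-1\}$.*

*(a) The average over $N$ of*

$$\sum_{i=1}^n\mathbb E\Big[\big|\ell(T_N(X),X_i)-\ell(T_N(X^{\setminus i}),X_i)\big|+d\big(T_N(X),T_N(X^{\setminus i})\big)\Big]$$

*is at most $144\,r\eta$.*

*(b) For a uniformly random $k$-subset $K\subseteq[n]$, the average over $N$ of $\mathbb E\,d(T_N(X),T_N(X^K))$ is at most $88\sqrt k\,\eta$.*

*(c) Let $w$ divide $r$, and split the range of $N$ into consecutive intervals of length $w$. The average over these intervals $I$ of $\max_{N,N'\in I}\mathbb E\,d(T_N(X),T_{N'}(X))$ is at most $80\sqrt w\,\eta$.*

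*Proof.* Fix $N$ and put $a_l=\mathbb E\,\ell(T_N(X),X_l)-L^*$ for $1\le l\le N$. The total loss on all $N$ points does not depend on their order, and the reordered sequence is i.i.d. Together with the lower bound on $c_N$ and the tie-breaking rule, this gives

$$\sum_{l\le N}a_l\le N\eta,\qquad\sum_{l\le r}a_l\ge-r\eta,\qquad a_{r+1}\le\frac{N+r}{N-r}\,\eta\le3\eta. \tag{4}$$

(a) Terms with $i>N$ vanish. For $i\le N$, regard both maps as rearrangements of order $N+2$, whose last coordinate is a fresh test point. Put $\delta=c_N-c_{N+2}$. We apply Lemma 6 twice, with $F=\{i\}$ and with $F=\{N+2\}$.

If $i>r$, take $J=[r]$. Both maps have cost $c_N$ on $J$, so the two bounds add up to

$$(4\delta+a_i+a_0+2\eta)+(4\delta+2a_0+2\eta)\le8\delta+a_i+7\eta.$$

If $i\le r$, take $J=[r+1]\setminus\{i\}$. The map $T_N(X^{\setminus i})$ has cost $c_N$ on $J$, and $T_N(X)$ has cost $c_N+a_{r+1}-a_i$. The bound therefore increases by $4(a_{r+1}-a_i)$.

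By (4), the sum over $i$ is at most

$$8N\delta+8N\eta+16r\eta\le24r(\delta+2\eta).$$

By (3), the average of $\delta$ is at most $4\eta$.

(b) For fixed $K$, both maps are rearrangements of order $N+k$, since at most $k$ new points are involved. Their costs on $J=[r]$ are $c_N$ and

$$c_N+\sum_{i\in K\cap[r]}(a_0-a_i).$$

By (4), the last sum has mean at most $2kr\eta/n\le k\eta$ over $K$. Lemma 7 with $s=k$ gives the bound $8k^{-1/2}\big(2(c_N-c_{N+2k})+3k\eta\big)$. Now apply (3).

(c) If $I$ starts at $v$, both maps are rearrangements of order $v+w$ with cost at most $c_v$ on $[r]$. Lemma 7 with $s=w$ gives the bound $16w^{-1/2}(c_v-c_{v+2w}+w\eta)$. The differences $c_v-c_{v+2w}$ sum to at most $4r\eta$ over the $r/w$ intervals, so their average is at most $4w\eta$. ∎

### 5.2 Detailed Proof of Theorem 3

Lemma 8 needs a random order $N$. We read it off the end of the sample.

**The rule.** For $r=2^b$, scan the last $2r$ sample points backwards, in $r$ disjoint consecutive pairs. Each unequal pair yields a bit that records which of its points is smaller. Given the set of unequal pairs, these bits are independent and fair.

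Let $\nu_r\in\{0,\dots,r-1\}$ have the first $b$ bits as its binary digits, most significant first. If there are fewer than $b$ bits, pad with zeros and say that the scan *fails*. For each $v$,

$$\mathbb P(\text{the scan succeeds and }\nu_r=v)\le1/r. \tag{5}$$

For $5r\le n<10r$, define the *scale* $\rho$ and the order $N$ by

$$\rho=\begin{cases}r&\text{if }\nu_r\le n-5r,\\ r/2&\text{otherwise,}\end{cases}\qquad N=2\rho+\nu_\rho.$$

Let $A'(S)=T_N(z_1,\dots,z_N)$, where $T_N$ is built with $\rho$ in place of $r$. For $n<5$, return a fixed hypothesis.

Fix $n\ge10$. Call the last $2r$ points the *tail* and the others the *head*. The tail determines $\rho$ and $N$, and $N<3r\le n-2r$. So $T_N$ reads only head points, which proves Part 1.

On samples of size $n-1$ the same description applies, with threshold $n-1-5r$. This includes the case $n=5r$, where the scale at size $n-1$ is always $r/2$.

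**Nearly constant samples.** Let $p$ be the probability that two independent draws from $\mathcal D$ differ. Suppose a random hypothesis $h$ has $\mathbb EL(h)\le L^*+\eta$. Then for $z\sim\mathcal D$, with any dependence between $h$ and $z$,

$$\mathbb E|\ell(h,z)-L^*|\le Bp+\eta. \tag{6}$$

Indeed, $|\ell(h,z)-L(h)|\le B\,\mathcal D(\mathcal Z\setminus\{z\})$ and $L(h)\ge L^*$.

Let $E_j$ be the event that fewer than $b$ of the first $j-1$ scanned pairs are unequal. Then

$$\sum_{j=1}^rp\,\mathbb P(E_j)\le b, \tag{7}$$

because the left side is the expected number of bits used. Failure of the scan implies every $E_j$, so $p$ times the failure probability is at most $b/r$. Let ${\rm Fail}$ be the event that the scan for $r$ or the scan for $r/2$ fails. Adding the two bounds gives

$$p\,\mathbb P({\rm Fail})\le3b/r. \tag{8}$$

**Deleting a point.** Let $\Lambda_i\le2B$ be the quantity inside the expectation in Definition 2, for the rule $A'$. Let ${\rm Switch}$ be the event that the scan for $r$ succeeds and $\nu_r=n-5r$. By (5), this event contributes at most $2B/r$ to each $\mathbb E\Lambda_i$.

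First let $i$ lie in the $j$-th scanned pair. Outside $E_j\cup{\rm Switch}$, deletion changes neither $\rho$, nor $N$, nor the first $N$ points, so $\Lambda_i=0$. The event $E_j$ depends only on points after $z_i$, and these lie in the tails of both samples. Hence (6) applies conditionally on $E_j$ and gives

$$\mathbb E[\Lambda_i\mid E_j]\le4(Bp+\eta).$$

By (7), the terms containing $Bp$ sum to at most $8Bb$ over the tail.

Now let $i$ lie in the head. Both samples have the same tail, and we condition on it. By (6) and (8), the event ${\rm Fail}$ contributes at most $12Bb/r+4\eta$ per index. Outside ${\rm Fail}\cup{\rm Switch}$, both samples use the same $\rho$ and $N$. By (5) and Lemma 8(a) at the two scales, this case contributes at most $144(r+r/2)\eta$ in total.

Adding these bounds and using $n\ge5r$,

$$\frac1n\sum_i\mathbb E\Lambda_i\le48\eta+\frac{16Bb}r\le48\eta+\frac{160B\log_2n}n=:\beta.$$

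Since $A'(S^{\setminus i})$ is independent of $z_i$ and has expected excess risk at most $\eta$, we get $\mathbb E L_S(A'(S))\le L^*+\eta+\beta$. Also $\mathbb E\inf_hL_S(h)\ge L^*-\eta$, because $n\ge r$. So $A'$ is an AERM with rate $2\eta+\beta$. This proves Part 2.

**Redrawing $k$ points.** We change the head first and then the tail, and use the triangle inequality for $d$.

When only the head changes, $\rho$ and $N$ are unchanged. On ${\rm Fail}$ use (6) and (8). Otherwise use (5) and Lemma 8(b) at both scales. The expected distance is at most

$$6Bb/r+2\eta+176\sqrt k\,\eta.$$

When only the tail changes, the common head is i.i.d. and independent of $K$ and of both tails. For $0\le j<b$, let $G_j$ be the event that the tails differ and exactly $j$ unequal pairs precede the first pair at which they differ. Outside these events the output is unchanged.

A given pair differs between the tails with probability at most $2kp/n$, independently of the earlier pairs of $S$. Therefore

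$$\mathbb P(G_j)\le\frac{2k}n\sum_{l=1}^rp\,\mathbb P(\text{exactly }j\text{ of the first }l-1\text{ pairs are unequal})\le\frac{2k}n.$$

The last step holds because the sum is the probability that a $(j+1)$-st unequal pair exists.

Given $G_j$, the first $j$ bits are shared by the two tails, and they are uniform. To see this, swap the two positions of one of those pairs in both samples and in $K$. This preserves the joint law and the event $G_j$, and it flips that bit.

So the two values of $\nu_r$ lie in a common, uniformly distributed dyadic interval of length $r2^{-j}$. The scales can differ only if this interval contains $n-5r$, which has conditional probability at most $2^{-j}$.

If both scales equal $\rho$, the two values of $\nu_\rho$ either coincide or lie in the dyadic interval of length $\rho2^{-j}$ specified by the shared bits. Lemma 8(c), applied at both scales, now bounds the expected distance by

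$$\frac{2k}n\sum_{j\ge0}\Big(2^{-j}B+160\sqrt{r2^{-j}}\;\eta\Big)\le\frac{4Bk}n+C\sqrt k\,\eta.$$

Here we used $k,r\le n$. This proves Part 3. ∎

### 5.3 Existence of a Rule with Small Defect

We first show that the order of a sample carries enough entropy to simulate resampling.

**Utility Lemma 9.** *If a sample of size $n$ has orbit $O$ and its empirical distribution has entropy $H$ in nats, then $\ln|O|\ge nH/2$.*

*Proof.* Put $f(t)=(\ln t!)/t$. The inequalities $(t!)^{1/t}\le(t+1)/2$ and $(1+1/t)^{t+1}\le4$ give

$$f(t+1)-f(t)=\frac{\ln(t+1)-f(t)}{t+1}\ge\frac{\ln2}{t+1}\ge\frac12\ln\frac{t+1}t.$$

So $f(n)-f(t)\ge\frac12\ln(n/t)$ for $1\le t\le n$. If $n_z$ are the multiplicities in the sample, then

$$\ln|O|=\sum_zn_z\big(f(n)-f(n_z)\big)\ge nH/2.\qquad∎$$

*Proof of Lemma 4.* Let $A$ be the given rule, fix $m$, and write $\epsilon=\epsilon(m)$.

Given a sample and counts $P_i$, form a uniformly shuffled list with $P_i$ copies of each $z_i$. Let $h$ be the output of $A$ on the first $m$ entries, or a fixed hypothesis if the list is shorter than $m$.

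For now fix a sample of size $n\ge2m$, and define the concave function

$$\varphi(w)=\inf_{h'\in\mathcal H}\sum_iw_i\,\ell(h',z_i).$$

**Step 1: exponential weights barely lower $\varphi$.** Let the $W_i$ be independent exponential variables of mean one. Given $W$, let the $P_i$ be independent Poisson variables with means $W_i$. Given $W$ and its length, the list is i.i.d. from the distribution on the sample with weights proportional to $W$.

Marginally, $\mathbb P(P_i=t)=2^{-t-1}$, and

$$V_i:=\mathbb E[W_i\mid P]=(1+P_i)/2.$$

By Chebyshev's inequality, the list is too short with probability at most $8/n$. In that case $\sum_iV_i\le3n/4$. Since $h$ is independent of $W$ given $P$, the guarantee of $A$ yields

$$\mathbb E\varphi(V)\le\mathbb E\sum_iV_i\,\ell(h,z_i)=\mathbb E\sum_iW_i\,\ell(h,z_i)\le\mathbb E\varphi(W)+n\epsilon+6B.$$

The variable $P_i'=\lfloor W_i/\ln2\rfloor$ has the same law as $P_i$. By memorylessness, $\mathbb E[W_i\mid P_i']=1+(P_i'-1)\ln2$. So $V$ has the law of

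$$(1-\theta)\mathbf 1+\theta\,\mathbb E[W\mid P'],\qquad\theta=\frac1{2\ln2}<\frac34.$$

Concavity gives $\mathbb E\varphi(V)\ge(1-\theta)\varphi(\mathbf 1)+\theta\,\mathbb E\varphi(W)$. Hence

$$\varphi(\mathbf 1)-\mathbb E\varphi(W)\le4n\epsilon+24B. \tag{9}$$

**Step 2: resampling keeps the risk small.** Now let the $P_i$ be independent Poisson variables of mean one. The list is too short with probability at most $4/n$, so

$$\mathbb E\sum_i\ell(h,z_i)\le\varphi(\mathbf 1)+n\epsilon+4B. \tag{10}$$

Put $\xi_i=\mathbf 1\{P_i=0\}$. Choose $x$ with $\mathbb P(W_i\le x)=1/e$, and let

$$\kappa=\mathbb E[W_i\mid W_i>x]-\mathbb E[W_i\mid W_i\le x]\ge1.$$

The independent weights $w_i=1-\kappa(\xi_i-1/e)$ have the law of $\mathbb E[W_i\mid\mathbf 1\{W_i\le x\}]$. By Jensen's inequality,

$$\mathbb E\sum_iw_i\,\ell(h,z_i)\ge\mathbb E\varphi(w)\ge\mathbb E\varphi(W).$$

With (9) and (10), this gives

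$$\mathbb E\sum_i(\xi_i-1/e)\,\ell(h,z_i)\le5n\epsilon+28B.$$

Multiplying by $e$ and adding (10),

$$\sum_i\mathbb E[\ell(h,z_i)\mid P_i=0]\le\varphi(\mathbf 1)+15n\epsilon+81B.$$

Conditioning on $P_i=0$ runs the same procedure on $S^{\setminus i}$. Write $h_t$ for its output on $t$ i.i.d. points. Averaging over $S\sim\mathcal D^n$ gives

$$\big(\mathbb E L(h_{n-1})-L^*\big)+\big(L^*-\mathbb E\inf_{h'}L_S(h')\big)\le15\epsilon+81B/n. \tag{11}$$

Both terms on the left are nonnegative. Taking $n=4m$ bounds the third term of the defect by $15\epsilon+21B/m$.

Let $Y$ consist of $m$ draws with replacement from an i.i.d. sample of size $4m$. The list defining $h_{4m}$ is long enough with probability at least $1/2$, by Chebyshev's inequality. Given this event, $h_{4m}$ has the law of $A(Y)$. Excess risk is nonnegative, so (11) with $n=4m+1$ gives

$$\mathbb E L(A(Y))-L^*\le30\epsilon+42B/m. \tag{12}$$

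**Step 3: removing the randomness.** Fix the orbit $O$ of a sample $S$ of size $4m$, with empirical entropy $H$. Let $Q$ be the law of $Y$ given $O$.

We have $\mathbb E_Q\ln(1/Q(Y))=mH$, while $\ln|O|\ge2mH$ by Utility Lemma 9. Also, $A(Y)$ has expected empirical excess risk at most $\epsilon$ on $S$. By Markov's inequality, applied twice, the sequences $y$ satisfying

$$Q(y)\ge1/|O|\qquad\text{and}\qquad L_S(A(y))\le\inf_{h'}L_S(h')+4\epsilon$$

have total $Q$-mass at least $1/4$.

Give each such $y$ the capacity $\lceil4|O|Q(y)\rceil\le5|O|Q(y)$. The capacities sum to at least $|O|$. We can therefore assign to each $S\in O$ such a sequence $y(S)$ without exceeding them. Put $A^\circ(S)=A(y(S))$.

Given the orbit, the law of $y(S)$ is at most $5Q$. By (12), the expected excess risk of $A^\circ$ is at most $150\epsilon+210B/m$. By the choice of $y(S)$, we also have $\mathbb E L_S(A^\circ(S))\le L^*+4\epsilon$. This bounds the other two terms of the defect. On sample sizes not of the form $4m$, define $A^\circ$ to be constant. ∎

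### 5.4 Other Proofs

*Proof of Theorem 2.* Apply Theorem 3 to the rule of Lemma 4. For $n\ge40$, both $r$ and $r/2$ have the form $4m$ with $m>n/80$. Hence

$$\eta\le150\,\epsilon(\lceil n/80\rceil)+CB/n,$$

and both parts follow. For $n<40$ every quantity in question is at most $2B$, which the constant absorbs. The converse is Claim 1. ∎

*Proof of Corollary 5.* Apply $A^\circ$ to the first $4m$ points, where $m=\lfloor\sqrt n/4\rfloor$. Only these positions affect the output, so the uniform-RO rate is $4Bm/n\le B/\sqrt n$. The expected empirical risk on the whole sample is at most $L^*+\eta_{A^\circ}(4m)$. The expected minimal empirical risk is at least $L^*-\eta_{A^\circ}(4m)$. Now apply Lemma 4. ∎

## 6 Discussion

Stability characterizes learning rates in the general setting even when the rule must commit to one hypothesis. The dual variable $R$ in Lemma 6 explains why. The rearranged rule is a regularized empirical risk minimizer over the outputs of the original rule, and the regularizer is chosen to keep the output law unchanged.

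The result has limits. The assignment problem is exponentially large, so the construction is not efficient. The proof uses properness, and the stability bounds hold in expectation, since the worst-case notion loses polynomially by Example 1. We do not know whether the term $B\log n/n$ or the constant factor in the sample size can be removed, or whether the same rates are attained by a deterministic rule that ignores the order of the sample.
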